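\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem,hyperref}
\usepackage[margin=2.9cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathds 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\wL}{w\mathcal L}
\newcommand{\bPhi}{\mathbf\Phi}
\newcommand{\bPsi}{\mathbf\Psi}
\newcommand{\bG}{\mathbf G}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\supp}{supp}
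\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Separation and inpainting for textures of positive density]{Multi-component separation, inpainting and denoising for textures of positive frequency density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Geometric separation, inpainting, wavelets, shearlets, Gabor frames, $l_1$ minimization, random frequency sets.}

\begin{abstract}
Guarantees for splitting an incomplete image into points, a line and a texture by $l_1$ minimization have required a very sparse texture. In the theorem of Do, the texture may occupy $2^{(1-\epsilon)j}$ of the roughly $2^{4j}$ frequencies at scale $j$, and one strip of width $o(2^{-(1+\epsilon)j})$ may be missing. We prove that the same program, with the same rapidly decaying error, tolerates a positive proportion of all frequencies. Almost every frequency set of small density $p$ is admissible, simultaneously for all bounded coefficient sequences. At the same time, all but a proportion of order $q$ of the image may be missing, provided that the mask is equidistributed and spares the points and most of the line. The program succeeds for $p\le cq^2/\log(2/q)$ and can fail for $p\ge Cq^2$. Changing one weight raises the admissible density to $cq/\log(2/q)$, whereas no stable method can exceed $Cq$. We also prove stability under additive noise.
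\end{abstract}

\maketitle

\section{Introduction}

An image is often a superposition of layers with different geometry, such as isolated spots, edges and oscillating patterns, and part of it is often lost. Morphological component analysis \cite{ESQD} addresses both difficulties at once. It assigns a frame to each layer and minimizes the sum of the $l_1$ norms of the coefficients, subject to the data. The asymptotic theory of this method began with Donoho and Kutyniok \cite{DK}, who introduced joint concentration and cluster coherence in order to separate points from curves. Kutyniok \cite{K} treated cartoon and texture. King, Kutyniok and Zhuang \cite{KKZ} studied the inpainting of a line across a strip, and identified the length $2^{-j}$ of a shearlet as the relevant width. Other scalings were considered in \cite{GK} and curved edges in \cite{GLA}. Do, Levie and Kutyniok \cite{DLK} combined separation and inpainting for two components, under counting conditions on the frequencies of the texture.

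The closest work to ours is that of Do \cite{Do}. Its main results, Theorems 5.4 and 5.5, recover point singularities, a line singularity and a texture by means of wavelets, shearlets and a Gabor frame. The error at scale $j$ is $o(2^{-Nj})$ for every $N$. The texture has at most $2^{(1-\epsilon)j}$ frequencies in a corona which contains about $2^{4j}$ lattice points, and the missing set is a single strip of width $o(2^{-(1+\epsilon)j})$. Cluster coherence cannot reach textures which fill a proportion $p$ of the corona: their cluster coherence with the wavelets is of order $p4^j$, and the method needs it to be below $1/2$.

In this paper we show that the program nevertheless succeeds for such textures. Theorems \ref{th:main}, \ref{th:noise} and \ref{th:converse} give the following.
\begin{enumerate}
\item The number of frequencies rises from $2^{(1-\epsilon)j}$ to $c2^{4j}$, the largest possible order. The frequency set may be any subset of a random set of density $p$, enlarged by a sparse arbitrary set. For a single strip the arbitrary part may have $c2^j$ elements per corona, so the hypotheses of \cite{Do} are covered. The coefficients are arbitrary bounded numbers and may depend on the random set. Some restriction on the set is necessary, since a particular set with $O(2^{2j})$ elements per corona defeats the program.
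\item The missing set may have positive area in the limit. It may consist of about $2^{j-1}$ strips per unit length, each of width $c2^{-j}$. Away from the singularities it may cover all but a proportion of order $q$ of the plane, for any fixed $q>0$.
\item The admissible density lies between $cq^2/\log(2/q)$ and $Cq^2$. With the weight $q^{-1/2}$ on the wavelet and shearlet terms, it is at least $cq/\log(2/q)$. This is within the logarithmic factor of what any stable method can achieve.
\end{enumerate}

In finite dimensions, the advantage of random supports is well known. Cand\`es and Romberg \cite{CR} recover $cn/\log n$ spikes and sines with random locations and phases in dimension $n$; see Tropp \cite{Tr} for general dictionaries. Linear sparsity on random supports has recently been obtained for subsampled unitary matrices \cite{Chen}, and Gaussian phase transitions for certain tight frames and unions of bases \cite{Proj}. We claim no novelty for that finite-dimensional phenomenon. The problem here concerns the analysis coefficients of three infinite redundant frames. Each frame is coherent with itself, the three are mutually coherent at low frequencies, and whole wavelets fit inside the holes of the mask. Our main step is to show that, after localization in space and frequency, the coefficients of any feasible error satisfy a finite system $v=Ev+r$. The matrix $E$ has bounded norm and small entries, and $r$ comes from a commutator. We then prove that solutions of such a system do not concentrate on a random set. That proof uses repeated truncation, an idea which appears in de Leeuw, Kahane and Katznelson \cite{LKK} and in Lyubarskii and Vershynin \cite{LV}. The way in which we follow the variance through the iteration is suggested by message passing \cite{DMM}.

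\subsection{Outline}
Section \ref{s:form} formulates the problem. Section \ref{s:theory} contains the abstract recovery bound and the estimate for random clusters, and Section \ref{s:noise} adds noise. In Section \ref{s:app} we state and prove the main results for points, a line and texture. Section \ref{s:end} summarizes them and records what remains open.

\section{Mathematical formulation}\label{s:form}

\subsection{Notation and definitions}
We work in $\mathcal H=L^2(\R^2)$, with $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$ and $\la x\ra=(1+|x|^2)^{1/2}$. The spectrum of $f$ is $\supp\hat f$. For a Parseval frame $\Phi=(\varphi_a)$, the analysis operator is $\Phi^*f=(\la f,\varphi_a\ra)_a$, and its adjoint is denoted by $\Phi$. Thus $\Phi\Phi^*=\mathrm{Id}$, $\|\varphi_a\|_2\le1$ and $\|f\|_2\le\|\Phi^*f\|_1$. Standard basis vectors are written $\mathbf e_a$.

\subsection{Problem of separation and inpainting}
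Let $f=f_1+\dots+f_N$, and let $M\subset\R^2$ be a measurable set, the missing part. Let $P_M$ be multiplication by $\one_M$ and put $P_K=\mathrm{Id}-P_M$. We wish to recover $\mathbf f=(f_1,\dots,f_N)$ from $P_Kf$.

\subsection{Recovery via weighted $l_1$ minimization}
Fix Parseval frames $\Phi_1,\dots,\Phi_N$ and weights $s_1,\dots,s_N>0$. For $z\in\mathcal H^N$ put
\[
\|z\|_*=\sum_{m=1}^Ns_m\|\Phi_m^*z_m\|_1 .
\]
We always assume $\|\mathbf f\|_*<\infty$.

\begin{algo}[Constrained optimization]\label{al1}
Return a minimizer $\mathbf f^\star$ of $\|u\|_*$ among all $u\in\mathcal H^N$ with $P_K(u_1+\dots+u_N)=P_Kf$.
\end{algo}

Minimizers exist, because the objective is convex, lower semicontinuous and coercive. All our statements apply to every minimizer.

\section{Theoretical guarantee for separation with random clusters}\label{s:theory}

\subsection{Joint concentration analysis}
For index sets $\Lambda=(\Lambda_1,\dots,\Lambda_N)$, called clusters, let $\|z\|_\Lambda=\sum_ms_m\|\one_{\Lambda_m}\Phi_m^*z_m\|_1$. The approximation error of $\mathbf f$ is $\delta=\|\mathbf f\|_*-\|\mathbf f\|_\Lambda$. For $z\in\mathcal H^N$ we write
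\[
z_0=P_K(z_1+\dots+z_N).
\]

\begin{definition}
The clusters have \emph{joint concentration at most $(\kappa,\tau)$} if
\[
\|z\|_\Lambda\le\kappa\|z\|_*+\tau\|z_0\|_{L^1}
\]
for all $z\in\mathcal H^N$ with $\|z\|_*<\infty$ and $z_0\in L^1$.
\end{definition}

The next bound is the standard one from \cite{DK,Do}.

\begin{proposition}\label{p:rec}
If the joint concentration is at most $(\kappa,\tau)$ with $\kappa<1/2$, then Algorithm \ref{al1} satisfies
$\sum_ms_m\|f_m^\star-f_m\|_2\le2\delta/(1-2\kappa)$.
\end{proposition}

\begin{proof}
Let $z=\mathbf f^\star-\mathbf f$. The triangle inequality, applied on and off the clusters, gives
\begin{equation}\label{e:cone}
\|\mathbf f+z\|_*\ge\|\mathbf f\|_*+\|z\|_*-2\|z\|_\Lambda-2\delta .
\end{equation}
The left side is at most $\|\mathbf f\|_*$, and $z_0=0$. Hence $(1-2\kappa)\|z\|_*\le2\delta$.
\end{proof}

\subsection{Random cluster analysis}
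Let $E$ be a finite square matrix and $\cR$ a finite set of vectors, such that
\begin{equation}\label{e:H}
\|E\|\le B,\qquad \max_{a,b}|E_{ab}|\le L^{-\alpha},\qquad\max_{r\in\cR}\|r\|_2\le L^{-\alpha}.
\end{equation}
Here $B\ge2$, $0<\alpha\le1$, and $L$ is large. Put
\[
T(E,\cR)=\Big\{v:\ \|v\|_1\le1,\ \ v-Ev=\sum_{r\in\cR}c_rr\ \text{ with }\sum_r|c_r|\le1\Big\}.
\]
We use the Maurey--Pisier inequality \cite[Theorem 2.2]{Pi} in the following form. If $X$ is a standard Gaussian vector, $F$ is a real Lipschitz function and $n\ge1$ is real, then
\begin{equation}\label{e:MP}
\|F(X)-\E F(X)\|_{L^n}\le2\sqrt n\,\big\||\nabla F(X)|\big\|_{L^n}.
\end{equation}

\begin{lemma}\label{l:gauss}
There is $A=A(\alpha)$ with the following property. Let $0<\theta\le1/2$ and $L\ge L_0(\alpha,\theta)$. Assume \eqref{e:H} over the real field, with the dimension and $|\cR|$ both at most $2L$. If a set $\Omega$ of coordinates satisfies
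\begin{equation}\label{e:col}
\max_a\|\one_\Omega E\mathbf e_a\|_2\le\frac{\theta}{60\sqrt{A\log(B/\theta)}},
\end{equation}
then $\E\sup_{v\in T(E,\cR)}\la v,\one_\Omega X\ra\le2\theta$.
\end{lemma}

\begin{proof}
Choose $A\ge12/\alpha$ with $60\sqrt A\,4^{6-\alpha A/2}\le1$. Put
\[
\ell=\log L,\quad\Gamma=B/\theta\ge4,\quad t_k=\theta2^{-k},\quad n_k=kA\log\Gamma,\quad\bar\sigma_k=\frac{t_k}{30\sqrt{n_k}} .
\]
Let $k_*$ be the least $k\ge1$ with $n_k\ge\ell$. Then $\Gamma^{Ak}\le L$ for $k<k_*$.

For $t>0$ let $\zeta_t$ be the odd $C^1$ function whose derivative is $0$ on $[0,t/2]$, is $1$ on $[t,\infty)$, and is affine in between. Then $|x-\zeta_t(x)|\le t$, $0\le\zeta_t'\le1$, and $\zeta_t'$ is $2/t$-Lipschitz. Applying $\zeta_t$ coordinatewise, define
\[
y_0=\one_\Omega X,\qquad u_k=E^{\top}y_{k-1},\qquad y_k=\zeta_{t_k}(u_k).
\]
Both $u_k$ and $y_k$ are odd $B^k$-Lipschitz functions of $X$. In particular they have mean zero. We claim that
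\begin{equation}\label{e:sigma}
\sigma_k:=\max_a\big\||\nabla u_{k,a}|\big\|_{L^\ell}\le\bar\sigma_k\qquad(1\le k\le k_*).
\end{equation}

For $k=1$ this is \eqref{e:col}. Suppose that it holds for some $k<k_*$. Since $n_k\le\ell$, Markov's inequality and \eqref{e:MP} give
\[
\mathbb P(|u_{k,b}|>t_k/2)\le(4\sqrt{n_k}\,\sigma_k/t_k)^{n_k}\le e^{-2n_k}.
\]
By the chain rule,
\[
|\nabla u_{k+1,a}|\le B^kF_a,\qquad F_a=\Big(\sum_bE_{ba}^2\,\zeta_{t_k}'(u_{k,b})^2\Big)^{1/2}.
\]
We have $\E F_a\le(\E F_a^2)^{1/2}\le Be^{-n_k}$. Moreover, $F_a$ is Lipschitz in $X$ with constant $2L^{-\alpha}B^k/t_k$. Apply \eqref{e:MP} to $F_a$. Using $B\le\Gamma$, $1/t_k\le\Gamma^k$ and $4\sqrt\ell\le L^{\alpha/2}$, we obtain
\[
\sigma_{k+1}\le B^{k+1}\Gamma^{-Ak}+4\sqrt\ell\,L^{-\alpha}B^{2k}/t_k
\le2\,\Gamma^{(3-\alpha A/2)k}.
\]
On the other hand, $1/\bar\sigma_{k+1}\le30\sqrt{2kA\log\Gamma}\,\Gamma^{2k}\le30\sqrt A\,\Gamma^{3k}$. The choice of $A$ gives $\sigma_{k+1}\le\bar\sigma_{k+1}$, which proves \eqref{e:sigma}.

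For $v\in T(E,\cR)$ we have
\[
\la v,y_{k-1}\ra=\la v,u_k\ra+\la v-Ev,y_{k-1}\ra,\qquad\la v,u_k\ra\le t_k+\la v,y_k\ra .
\]
Consequently
\[
\la v,y_0\ra\le\sum_{k=1}^{k_*-1}t_k+\|u_{k_*}\|_\infty+\sum_{k=0}^{k_*-1}\max_{r\in\cR}|\la r,y_k\ra|.
\]
The expected maximum modulus of $2L$ random variables is at most $(2L)^{1/\ell}\le6$ times their largest $L^\ell$ norm. By \eqref{e:MP} and \eqref{e:sigma}, therefore, $\E\|u_{k_*}\|_\infty\le12\sqrt\ell\,\bar\sigma_{k_*}\le t_{k_*}$. Likewise the last sum has expectation at most
\[
\sum_{k<k_*}12\sqrt\ell\,L^{-\alpha}B^k\le24\sqrt\ell\,L^{-\alpha+1/A}\le\theta
\]
for large $L$. Since $\sum_{k\ge1}t_k=\theta$, the lemma follows.
\end{proof}

\begin{theorem}\label{th:random}
There is $c_\alpha>0$ with the following property. Let $0<\theta\le1/2$, $D\ge1$ and $L\ge L_1(\alpha,B,\theta)$. Assume \eqref{e:H} over the complex field, with the dimension and $|\cR|$ both at most $L$, and let every column of $E$ have Euclidean norm at most $D$. Let $\Omega$ contain the coordinates independently, each with probability at most
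\[
p=\frac{c_\alpha\theta^2}{D^2\log(B/\theta)}.
\]
Then, with probability at least $1-\exp(-\theta^2L^\alpha/16)$,
\[
\|\one_\Omega v\|_1\le\theta\qquad\text{for all }v\in T(E,\cR).
\]
\end{theorem}

\begin{proof}
Let $Z=\sup_{v\in T(E,\cR)}\|\one_\Omega v\|_1$ and $\theta'=\theta/40$. Let $E'$ be the real form of $E$, and let $\cR'$ consist of the real forms of $r$ and $ir$ for $r\in\cR$. They obey the same bounds as $E$ and $\cR$. The map $v\mapsto(\Re v,\Im v)/\sqrt2$ sends $T(E,\cR)$ into the real set $T'=T(E',\cR')$. Thus $Z\le\sqrt2(Z_1+Z_2)$, where $Z_i=\sup_{v\in T'}\|\one_{\Omega_i}v\|_1$, and $\Omega_1,\Omega_2$ are the copies of $\Omega$ in the real and the imaginary coordinates.

Let $\varepsilon_a$ be independent random signs. Symmetrization and the contraction principle \cite[Theorem 11.6]{BLM}, applied to the $1$-Lipschitz function $|\cdot|$, give
\[
\E Z_i\le p+2\,\E\sup_{v\in T'}\sum_{a\in\Omega_i}\varepsilon_a|v_a|
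\le p+2\,\E\sup_{v\in T'}\sum_{a\in\Omega_i}\varepsilon_av_a .
\]
The last supremum is at most $1$. By Jensen's inequality, its expectation given $\Omega$ is at most $\sqrt{\pi/2}$ times the expectation with Gaussian variables in place of signs.

Let $\bar\sigma$ be the right side of \eqref{e:col} with $\theta'$ in place of $\theta$. For small $c_\alpha$ we have $pD^2\le\bar\sigma^2/2$ and $p\le\theta'/2$. The variable $\|\one_{\Omega_i}E'\mathbf e_a\|_2^2$ has mean at most $pD^2$, and $\sum_b(E'_{ba})^4\le B^2L^{-2\alpha}$. By Hoeffding's inequality, the probability that it exceeds $\bar\sigma^2$ for some $a$ is at most $2L\exp(-\bar\sigma^4L^{2\alpha}/(2B^2))$. This is below $\theta'/8$ for large $L$. Lemma \ref{l:gauss} now gives
\[
\E Z_i\le\theta'/2+2\sqrt{2\pi}\,\theta'+\theta'/4\le6\theta',\qquad\text{so}\qquad\E Z\le\theta/2 .
\]

Every $v\in T(E,\cR)$ has $\|v\|_2^2\le\|v\|_\infty\le2L^{-\alpha}$. Hence $Z$ is a convex function of the indicators of $\Omega$, with Lipschitz constant $(2L^{-\alpha})^{1/2}$. A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ \cite[Theorem 6.10]{BLM}. This gives the assertion.
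\end{proof}

\section{$l_1$ optimization for noisy images}\label{s:noise}

Suppose that we observe $P_Kf+\eta$, where $\eta\in L^1$ vanishes on $M$. As in \cite{Do}, we penalize the residual in $L^1$.

\begin{algo}[Unconstrained optimization]\label{al2}
Given $\lambda>0$, return a minimizer $\mathbf f^\star$ over $u\in\mathcal H^N$ of
\[
\|u\|_*+\lambda\|P_K(u_1+\dots+u_N)-P_Kf-\eta\|_{L^1}.
\]
\end{algo}

\begin{theorem}\label{th:absnoise}
If the joint concentration is at most $(\kappa,\tau)$ with $\kappa<1/2$, and $\lambda\ge2\tau$, then Algorithm \ref{al2} satisfies
\[
\sum_ms_m\|f_m^\star-f_m\|_2\le\frac{2\delta+2\lambda\|\eta\|_{L^1}}{1-2\kappa}.
\]
\end{theorem}

\begin{proof}
For $z=\mathbf f^\star-\mathbf f$, minimality gives $\|\mathbf f+z\|_*+\lambda\|z_0-\eta\|_{L^1}\le\|\mathbf f\|_*+\lambda\|\eta\|_{L^1}$. Together with \eqref{e:cone}, this yields
\[
(1-2\kappa)\|z\|_*+(\lambda-2\tau)\|z_0\|_{L^1}\le2\delta+2\lambda\|\eta\|_{L^1}.\qedhere
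\]
\end{proof}

\section{Separation, inpainting and denoising of points, a line and texture}\label{s:app}

From now on there are three components, and $N$ denotes an arbitrary order of decay. A quantity is \emph{negligible} if it is $o(2^{-Nj})$ for every $N$. The constants $c,C,C_N$ depend only on the frames and on the numbers $\gamma,b_0,b_1,\dots$ in condition (M3) below. In particular, they do not depend on the parameters $p,q,s$. The meaning of $O(\cdot)$, $o(\cdot)$ and ``large $j$'' may depend on all fixed data.

\subsection{Model of the components}
We use the models of \cite{Do}. For a finite set $\mathcal X\subset\R^2$ and a smooth function $w$ supported in $[-\rho,\rho]$, let
\[
\cP(x)=\sum_{x'\in\mathcal X}|x-x'|^{-3/2},\qquad\la\wL,f\ra=\int w(t)\overline{f(t,0)}\,dt .
\]
Let $\hat g$ be smooth and supported in $[-1,1]^2$, with $\sum_{n\in\Z^2}|\hat g(\xi-n)|^2=1$. A texture is a tempered distribution
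\[
\cT(x)=\sum_{n\in I_T}d_n\,g(x)e^{2\pi in\cdot x},
\]
where $I_T\subset\Z^2$ and $(d_n)$ is bounded.

\subsection{Sparse representation systems}
Let $\hat\Theta(\xi)=\hat\Xi(\xi_1)\hat\Xi(\xi_2)$, where $\hat\Xi$ is smooth, takes values in $[0,1]$, equals $1$ on $[-1/16,1/16]$ and vanishes outside $[-1/8,1/8]$. It is chosen so that $W(\xi)=(\hat\Theta^2(\xi/4)-\hat\Theta^2(\xi))^{1/2}$ is smooth. The function $W_j=W(4^{-j}\cdot)$ is supported in the corona
\[
\cA_j=\{2^{2j-4}\le|\xi|_\infty\le2^{2j-1}\},
\]
and $\hat\Theta^2+\sum_{j\ge0}W_j^2=1$. Let $\upsilon\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{l\in\Z}\upsilon(\cdot-l)^2=1$.

Each of the three frames is built from \emph{tiles} $Q$. A tile has a window $U_Q$ and a matrix $A_Q$, and we put $|Q|=|\det A_Q|$. For $a=(Q,k)$ with $k\in\Z^2$, the atom with centre $x_a=A_Q^{-1}k$ is given by
\[
\hat\varphi_a(\xi)=|Q|^{-1/2}U_Q(\xi)e^{-2\pi i\xi\cdot x_a}.
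\]
\begin{itemize}
\item \emph{Wavelets} $\Phi_1=\bPhi=(\phi_a)$. The tile of scale $i\ge0$ has $U_Q=W_i$ and $A_Q=4^i\,\mathrm{Id}$.
\item \emph{Shearlets} $\Phi_2=\bPsi=(\psi_a)$. The vertical tiles of scale $i\ge0$ have
\[
U_Q(\xi)=W_i(\xi)\upsilon(2^i\xi_1/\xi_2-l),\qquad A_Qx=(2^ix_1,\,4^ix_2+l2^ix_1),\qquad|l|<2^i .
\]
Horizontal tiles arise by exchanging the coordinates. For $l=\pm2^i$ the vertical and horizontal windows are glued along $|\xi_1|=|\xi_2|$, as in \cite{GL}. We give the glued tile the vertical matrix and count it as vertical.
\item \emph{Gabor atoms} $\Phi_3=\bG=(g_a)$. The tile $n\in\Z^2$ has $U_Q=\hat g(\cdot-n)$ and $A_Q=2\,\mathrm{Id}$. Its atom with centre $m/2$ is written $g_{m,n}$.
\end{itemize}
The first two frames also have a low-pass tile, with $U_Q=\hat\Theta$ and $A_Q=\mathrm{Id}$. We assign it the scale $-1$ and count it as horizontal. In each frame $\sum_Q|U_Q|^2=1$, and $U_Q(A_Q^\top\cdot)$ is supported in a unit square. Hence all three are Parseval frames.

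We use the weights
\[
s_1=s_2=s,\qquad s_3=1 .
\]
The unweighted program is $s=1$. The Gabor atoms in \cite{Do} are twice ours, which corresponds to $s=1/2$. Both values are covered below.

Let $\hat F_j=W_j$, and let $\Pi_j$ be the Fourier multiplier with symbol $W_{j-1}^2+W_j^2+W_{j+1}^2$. This symbol equals $1$ for $2^{2j-5}\le|\xi|_\infty\le2^{2j}$ and vanishes for $|\xi|_\infty\ge2^{2j+1}$. The operator $\Pi_j$ annihilates wavelets and shearlets of scales outside $[j-2,j+2]$.

\begin{lemma}\label{l:decay}
Every atom satisfies $|\varphi_a(x)|\le C_N|Q|^{1/2}\la A_Q(x-x_a)\ra^{-N}$. Consequently:
\begin{enumerate}[label=(\roman*)]
\item $\|\varphi_a\|_{L^1}\le C|Q|^{-1/2}$ and $\sum_k\la x-x_{Q,k}\ra^8|\varphi_{Q,k}(x)|\le C|Q|^{1/2}$.
\item Wavelets and Gabor atoms satisfy $\int\sup_{x_2}|\varphi_a|\,dx_1+\int\sup_{x_1}|\varphi_a|\,dx_2\le C$.
\item A vertical shearlet of scale $i$ satisfies $\int|\psi_a|\,dx_2\le C2^{-i/2}\la2^i(x_1-x_{a,1})\ra^{-2}$. A horizontal one satisfies this with the coordinates exchanged.
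\end{enumerate}
The same estimates hold for $F_j*\varphi_a$ and $\Pi_j\varphi_a$, uniformly in $j\ge1$.
\end{lemma}

\begin{proof}
The functions $U_Q(A_Q^\top\cdot)$ are supported in unit squares, and their derivatives of each order are uniformly bounded. Integration by parts gives the first estimate. If one of the two filters does not vanish on the tile, then $\|4^{-j}A_Q\|\le C$, so filtering preserves the bounds on the derivatives. Assertions (i)--(iii) follow by summation and integration, since $\|A_Q^{-1}\|\le C$.
\end{proof}

\subsection{Multiscale approach and the missing part}
At scale $j$ the components are $\cP_j=F_j*\cP$, $\wL_j=F_j*\wL$ and $\cT_j=F_j*\cT$. Their sum is observed outside a set $M_j$. Fix $q,\gamma\in(0,1]$ and positive constants $b_0,b_1,\dots$. We assume the following for all large $j$, with a constant $c_1\in(0,1/2]$ specified later.
\begin{enumerate}[label=(M\arabic*)]
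\item $\dist(\mathcal X,M_j)\ge2^{-3j/2}$.
\item $M_j\cap\{|x_2|\le2^{-3j/2}\}\subset J_j\times\R$, where $J_j$ meets every interval of length $2^{-j}$ in measure at most $c_12^{-j}$.
\item There is a smooth $\omega_j:\R^2\to[0,1]$, vanishing on $M_j$, such that
\[
\|\nabla^k\omega_j\|_\infty\le b_k2^{jk}\quad(k\ge1),\qquad\sup_{a,b}|\la(\omega_j-q)g_a,g_b\ra|\le b_02^{-\gamma j}.
\]
\end{enumerate}
Thus the points are observed, most of each piece of the line of length $2^{-j}$ is observed, and the known part carries an equidistributed weight of mean $q$.

\begin{example}\label{ex}
(a) \emph{One strip.} Let $M_j=\{|x_1|\le h_j\}$ with $h_j\le c_12^{-j-1}$, and let $\mathcal X$ avoid the axis $x_1=0$. Take $\omega_j(x)=1-\chi(2^jx_1)$, where $\chi$ is a smooth cutoff equal to $1$ on $[-1,1]$. By Lemma \ref{l:decay}, conditions (M1)--(M3) hold with $q=\gamma=1$.

For the other two examples let $d\in\{1,2\}$. Choose $\chi\ge0$ in $C_c^\infty((-3/4,3/4)^d)$ whose integer translates sum to $1$. Form $Z_j\subset\Z^d$ by selecting residue classes modulo $2^j$ independently with probability $q$. By Hoeffding's inequality and a union bound, with probability tending to $1$,
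\[
\Big|2^{-dj}\sum_{k\bmod2^j}(\one_{Z_j}(k)-q)e^{-2\pi ik\cdot n/2^j}\Big|\le2^{-j/4}\qquad\text{for all }n\in\Z^d .
\]
Fix such sets and put $\omega_j(x)=\sum_{k\in Z_j}\chi(2^j(x_1,\dots,x_d)-k)$. All Fourier coefficients of the $\Z^2$-periodic function $\omega_j-q$ have modulus at most $2^{-j/4}$. At most nine of them contribute to $\la(\omega_j-q)g_a,g_b\ra$. Hence the estimates in (M3) hold with $\gamma=1/4$ and with $b_k$ independent of $q$.

(b) \emph{Many strips.} Take $d=1$ and $q=1/2$. Let $M_j$ be the union of the strips $|x_1-k2^{-j}|\le c_12^{-j-1}$ over $k\notin Z_j$, with the discs of radius $2^{-3j/2}$ about $\mathcal X$ removed. Then (M1)--(M3) hold, and a fixed proportion of the plane and of the line is missing.

(c) \emph{A small known part.} Take $d=2$. Let the known part consist of $\supp\omega_j$, the band $|x_2|\le2^{-3j/2}$ and the same discs. For large $j$ it has measure at most $3q$ in each unit square, and (M1)--(M3) hold. One may delete the strip of (a) as well, by multiplying the two functions $\omega_j$.
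\end{example}

\subsection{Main results}
Let $S_p\subset\Z^2$ contain each lattice point independently with probability $p$. For an output $(\cP_j^\star,\mathcal C_j^\star,\cT_j^\star)$ of either algorithm at scale $j$, put
\[
\mathrm{err}_j=\|\cP_j^\star-\cP_j\|_2+\|\mathcal C_j^\star-\wL_j\|_2+\|\cT_j^\star-\cT_j\|_2 .
\]

\begin{theorem}\label{th:main}
There are $c_0,c_1>0$, depending only on the frames, $\gamma$ and $(b_k)$, with the following property. Assume \textup{(M1)--(M3)}, and let
\begin{equation}\label{e:p}
\frac12\le s\le q^{-1/2},\qquad0\le p\le\frac{c_0s^2q^2}{\log(2/q)} .
\end{equation}
Then for almost every $S_p$ the following holds. For every $w$, every $I_T$ with
\begin{equation}\label{e:IT}
|(I_T\setminus S_p)\cap\cA_j|\le c_0q2^{\gamma j}\quad\text{for all large }j,
\end{equation}
and every bounded sequence $(d_n)$, Algorithm \ref{al1} satisfies
\[
\mathrm{err}_j=o(2^{-Nj})\qquad\text{for every }N .
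\]
\end{theorem}

\begin{theorem}\label{th:noise}
There is $C_0$, with the same dependence, such that in the situation of Theorem \ref{th:main} Algorithm \ref{al2}, with noise $\eta_j$ and any $\lambda_j\ge C_0s2^{2j}$, satisfies
\[
\mathrm{err}_j\le8\lambda_j\|\eta_j\|_{L^1}+o(2^{-Nj})\qquad\text{for every }N .
\]
\end{theorem}

Under the energy balance assumed in \cite{Do}, these absolute bounds imply the bounds for the relative errors stated there. Example \ref{ex}(a) with $p=0$ gives a deterministic statement which contains \cite[Theorem 5.4]{Do}. With $\eta_j=0$ it also gives \cite[Theorem 5.5]{Do}, apart from the constant factor in $\lambda_j$, which the estimates in that paper also produce. With $p>0$ and $I_T=S_p$, the texture has about $p|\cA_j|\asymp p2^{4j}$ frequencies at scale $j$.

The next theorem shows how far the hypotheses are necessary. Its first two parts use the following condition, which holds in Example \ref{ex}(c).
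\begin{enumerate}[label=(M\arabic*),start=4]
\item For large $j$, the known part lies in a $\Z^2$-periodic set whose $2^{-j}$-neighbourhood has measure at most $20q$ in $[0,1]^2$.
\end{enumerate}

\begin{theorem}\label{th:converse}
There are $c,C_1>0$, depending only on the frames, such that the following hold for every $s\ge1/2$.
\begin{enumerate}[label=(\roman*)]
\item Assume \textup{(M4)} and $C_1s^2q^2\le p\le1$. Almost surely there is a texture with $I_T=S_p$ and $d_n=\pm1$ for which Algorithm \ref{al1} gives
\begin{equation}\label{e:fail}
\|\cT_j^\star-\cT_j\|_2\ge\tfrac12\|\cT_j\|_2
\end{equation}
for infinitely many $j$.
\item Assume \textup{(M4)} and $C_1q\le p\le1$. Almost surely there is a texture with $I_T\subset S_p$ and $|d_n|\le1$ such that $\|\cT_j\|_2^2\ge cp2^{4j}$ for large $j$, while $\|P_K\cT_j\|_{L^1}$ is negligible. Hence no method recovers all these textures under negligible noise.
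\item For $I_T=\{0\}\times\Z$, $d_n=1$ and any masks, \eqref{e:fail} holds for all large $j$.
\end{enumerate}
\end{theorem}

We use the following clusters.
\begin{itemize}
\item $\Lambda_{1,j}$ consists of the wavelets of scales $j-1,j,j+1$ with $\dist(x_a,\mathcal X)\le2^{-15j/8}$.
\item $\Lambda_{2,j}$ consists of the vertical shearlets of these scales with $|l|\le1$, $|x_{a,1}|\le\rho+1$ and $|x_{a,2}|\le2^{-15j/8}$.
\item $\Lambda_{3,j}=\{(m,n):|m|\le2^j,\ n\in I_j\}$, where $I_j$ is the set of $n\in I_T+\{-1,0,1\}^2$ for which $n+[-1,1]^2$ meets $\cA_j$.
\end{itemize}
Note that $|\Lambda_{1,j}|=O(2^{j/4})$ and $|\Lambda_{2,j}|=O(2^{9j/8})$.

\subsection{Estimate of the approximation errors}

\begin{lemma}\label{l:delta}
The approximation error $\delta_j$ of $(\cP_j,\wL_j,\cT_j)$ is negligible. Moreover, $\|\bPhi^*\cP_j\|_1=O(2^j)$, $\|\bPsi^*\wL_j\|_1=O(2^{3j/2})$ and $\|\bG^*\cT_j\|_1=O(2^{4j})$.
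\end{lemma}

\begin{proof}
Only the scales $j-1,j,j+1$ contribute to the first two components. The Fourier transform of $|x|^{-3/2}$ is a multiple of $|\xi|^{-1/2}$. Hence $\cP_j=\sum_{x'}2^{3j}P(4^j(\cdot-x'))$ for a fixed Schwartz function $P$, and
\[
|\la\cP_j,\phi_a\ra|\le C_N2^j\sum_{x'\in\mathcal X}\la4^j(x_a-x')\ra^{-N}.
\]
Outside $\Lambda_{1,j}$ every bracket exceeds $2^{j/8}$. This proves both assertions about $\cP_j$.

Next, $\widehat{\wL_j}(\xi)=W_j(\xi)\hat w(\xi_1)$. Except on the nine vertical tiles with $|l|\le1$, we have $|\xi_1|\ge c2^j$. The coefficients on any of these other $O(2^j)$ tiles are the Fourier coefficients of $|Q|^{1/2}(\widehat{\wL_j}U_Q)(A_Q^\top\cdot)$. This function has negligible $C^4$ norm, so the coefficients have negligible $l_1$ norm. On the nine remaining tiles we use
\[
|\la\wL_j,\psi_a\ra|\le\int|w(t)|\,|F_j*\psi_a(t,0)|\,dt
\]
and Lemma \ref{l:decay}. The full sum is $O(2^{3j/2})$. Outside $\Lambda_{2,j}$ we have $|A_Q((t,0)-x_a)|\ge c2^{j/8}$ for $|t|\le\rho$, so that part is negligible.

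Finally, $\la\cT_j,g_{m,n}\ra=0$ unless $n\in I_j$, and $|I_j|\le C2^{4j}$. The derivatives of $\hat\cT_j$ of each order are bounded uniformly in $j$. Hence $\la\cT_j,g_{m,n}\ra=O(\la m\ra^{-N})$ uniformly in $n$ and $j$, and it remains to sum.
\end{proof}

\subsection{Estimate of joint concentration for the points and the line}
In this subsection and the next we assume (M1)--(M3) and \eqref{e:p}. The triple $z=(z_1,z_2,z_3)$ is arbitrary, subject to $\|z\|_*<\infty$ and $z_0\in L^1$, and all estimates are uniform in $z$.

\begin{proposition}\label{p:geom}
We have
\begin{align*}
s\|\one_{\Lambda_{1,j}}\bPhi^*z_1\|_1&\le o(1)\|z\|_*+Cs4^j\|z_0\|_{L^1},\\
s\|\one_{\Lambda_{2,j}}\bPsi^*z_2\|_1&\le(Cc_1+o(1))\|z\|_*+Cs4^j\|z_0\|_{L^1}.
\end{align*}
\end{proposition}

\begin{proof}
Write $z_1=P_Mz_1+z_0-P_Kz_2-P_Kz_3$, and let $a\in\Lambda_{1,j}$. By (M1), $\|P_M\phi_a\|_2$ is negligible. Lemma \ref{l:decay}(i) bounds the total contribution of $z_0$ by $C4^j\|z_0\|_{L^1}$. For a shearlet $\psi_b$ of any scale $i$ and for any Gabor atom, Lemma \ref{l:decay} gives
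\[
\int|\phi_a||\psi_b|\le C\min(2^{3i/2-2j},2^{-i/2})\le C2^{-j/2},\qquad\int|\phi_a||g_b|\le C4^{-j}.
\]
Expand $z_2$ and $z_3$ in their frames and use $|\Lambda_{1,j}|=O(2^{j/4})$. This proves the first estimate.

For the second, let $\chi(x)=\one_{J_j}(x_1)$ and write
\[
z_2=\chi z_2+(1-\chi)P_Mz_2+(1-\chi)(z_0-P_Kz_1-P_Kz_3).
\]
By (M2), $\|(1-\chi)P_M\psi_a\|_2$ is negligible for $a\in\Lambda_{2,j}$. By Lemma \ref{l:decay},
\[
H(x):=\sum_{a\in\Lambda_{2,j}}|\psi_a(x)|\le C2^{3j/2}\la2^{15j/8}x_2\ra^{-2}.
\]
This bounds the contribution of $z_0$. With parts (ii) and (iii) of that lemma, it also gives $\int H|\varphi_b|\le C2^{-3j/8}$ for every wavelet, every Gabor atom and every horizontal shearlet. This handles $z_1$, $z_3$ and the horizontal shearlets in the expansion of $z_2$ in the term $\chi z_2$.

It remains to bound $\sum_{a\in\Lambda_{2,j}}|\la\chi\psi_b,\psi_a\ra|$ for a vertical shearlet $\psi_b$ of scale $i$. If $i\le j-3$, the spectrum of $\chi\psi_b$ lies in $|\xi_2|\le2^{2j-7}$, because $\chi$ does not depend on $x_2$. The spectrum of $\psi_a$ lies in $|\xi_2|\ge2^{2j-6}$, so the sum vanishes. If $i\ge j-2$, then by (M2) the sum is at most
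\[
\int\chi H|\psi_b|\le C2^j\int_{J_j}\la2^j(x_1-x_{b,1})\ra^{-2}dx_1\le Cc_1 .\qedhere
\]
\end{proof}

\subsection{Estimate of joint concentration for the texture}
We first show that the three $l_1$ norms can be localized with a loss independent of $j$.

\begin{lemma}\label{l:sep}
Let $R\ge1$, and let $\varrho=1$ or $\varrho=\la\cdot-\nu\ra^{-11}$ with $\nu\in\R^2$. Suppose that $|\nabla^kh|\le C_kR^k\varrho$ for all $k\ge0$. If the spectra of $f_1,f_2\in L^2$ are at distance at least $d$, then
\[
|\la hf_1,f_2\ra|\le C_N'\la d/R\ra^{-N}\int\varrho|f_1||f_2| .
\]
\end{lemma}

\begin{proof}
We may assume $d\ge R$. Take a Schwartz function $\vartheta$ with $\hat\vartheta=1$ near $0$ and $\supp\hat\vartheta\subset\{|\xi|\le1/2\}$, and put $\vartheta_d=d^2\vartheta(d\,\cdot)$. Then $(h*\vartheta_d)f_1$ is orthogonal to $f_2$. All moments of $\vartheta$ of positive order vanish, and $\varrho(x-y)\le C\la y\ra^{11}\varrho(x)$. Taylor's formula therefore gives $|h-h*\vartheta_d|\le C_N'(R/d)^N\varrho$.
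\end{proof}

Fix a partition of unity $\beta_\nu=\beta(\cdot-\nu)$, $\nu\in\Z^2$, with $\beta\in C_c^\infty$. Abbreviate $\Pi=\Pi_j$ and $\omega=\omega_j$, and put
\[
\|f\|_{m,\nu}=\sum_{\varphi_a\in\Phi_m}\la x_a-\nu\ra^8|\la f,\varphi_a\ra|\qquad(m=1,2,3).
\]

\begin{lemma}\label{l:loc}
For $f\in L^2$ and large $j$,
\begin{enumerate}[label=(\roman*)]
\item $\sum_\nu\|\Pi(\beta_\nu\omega f)\|_{1,\nu}\le C4^j\|f\|_{L^1}$;
\item $\sum_\nu\|\Pi(\beta_\nu\omega f)\|_{m,\nu}\le C\|\Phi_m^*f\|_1$ for $m=1,2$;
\item $\sum_\nu\big(\|\Pi(\beta_\nu f)\|_{3,\nu}+\|\beta_\nu f\|_{3,\nu}\big)\le C\|\bG^*f\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\la x_a-\nu\ra\le2\la x_a-x\ra\la x-\nu\ra$, Lemma \ref{l:decay}(i) gives
\begin{equation}\label{e:sum}
\sum_\nu\sum_k\la x_{Q,k}-\nu\ra^8\la x-\nu\ra^{-11}\big(|\Pi\varphi_{Q,k}(x)|+|\varphi_{Q,k}(x)|\big)\le C|Q|^{1/2}
\end{equation}
for every tile $Q$ and every $x$. As $\Pi$ is self-adjoint, this proves (i).

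For (ii) it suffices to bound the left side by $C$ when $f$ is a single atom, from a tile $Q'$. Apply Lemma \ref{l:sep} to $h=\beta_\nu\omega$ with $R=2^j$, and then use \eqref{e:sum}. The left side is at most
\begin{equation}\label{e:tiles}
C\sum_Q\la2^{-j}d(Q,Q')\ra^{-3}\,(|Q|/|Q'|)^{1/2}.
\end{equation}
Here $d(Q,Q')$ is the distance between the supports of the windows, and $Q$ runs over the tiles of scales $j-2,\dots,j+2$.

Suppose that the scale of $Q'$ differs from $j$ by at least $4$. Then $d(Q,Q')\ge c4^j$, there are at most $C2^j$ terms, and $(|Q|/|Q'|)^{1/2}\le C4^j$. So \eqref{e:tiles} is bounded.

Otherwise $|Q|\le C|Q'|$. For wavelets there are five terms. A shearlet tile of scale $i$ lies in $\cA_i$, within an angle $C2^{-i}$ of a line through the origin, and these lines are separated by angles of at least $c2^{-i}$. For $t\ge1$, at most $Ct$ tiles therefore satisfy $d(Q,Q')\le t2^j$. Again \eqref{e:tiles} is bounded.

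For (iii), the same argument with $h=\beta_\nu$ and $R=1$ leads to $\sum_n\la n-n'\ra^{-3}\le C$.
\end{proof}

For $\nu\in\Z^2$ define
\[
y_1^\nu=s\Pi(\beta_\nu\omega(z_1-z_0)),\qquad y_2^\nu=s\Pi(\beta_\nu\omega z_2),\qquad y_3^\nu=\Pi(\beta_\nu z_3).
\]
The weight $\omega$ is applied to the first two components only. This discards their parts inside the holes, which the data do not control. Put
\[
Y_\nu=\sum_{m=1}^3\|y_m^\nu\|_{m,\nu}+\|\beta_\nu z_3\|_{3,\nu}.
\]
By Lemma \ref{l:loc},
\begin{equation}\label{e:Y}
\sum_\nu Y_\nu\le C\big(\|z\|_*+s4^j\|z_0\|_{L^1}\big).
\end{equation}
Let $\cI_\nu$ index the atoms with $|x_a-\nu|\le2^j$ which are either wavelets or shearlets of scales $j-2,\dots,j+2$, or Gabor atoms with $|n|_\infty\le4^{j+1}$. Then $|\cI_\nu|\le C2^{6j}$.

\begin{lemma}\label{l:system}
For large $j$ and every $\nu$ there are a matrix $E_\nu$ on $\cI_\nu$ and a set $\cR_\nu$ which satisfy the conditions on $E$ and $\cR$ in Theorem \ref{th:random} with
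\[
L=2^{7j},\qquad\alpha=\gamma/16,\qquad B=6/q,\qquad D=3/(sq).
\]
They do not depend on $z$, on $S_p$ or on the components. If $Y_\nu>0$, then the restriction $v$ of
\[
\tilde v=Y_\nu^{-1}(\bPhi^*y_1^\nu,\bPsi^*y_2^\nu,\bG^*y_3^\nu)
\]
to $\cI_\nu$ lies in $T(E_\nu,\cR_\nu)$, and its Gabor entries have modulus at most $Cq^{-1}2^{-\gamma j}$.
\end{lemma}

\begin{proof}
We omit the superscript $\nu$. Since $\omega$ vanishes on $M_j$, we have $\omega(z_1-z_0+z_2+z_3)=0$. Multiplying by $\beta_\nu$ and applying $\Pi$ gives
\[
s^{-1}(y_1+y_2)+\omega y_3=y_0,\qquad\text{where }y_0=[\omega,\Pi](\beta_\nu z_3)
\]
and $[\omega,\Pi]=\omega\Pi-\Pi\omega$. We write this identity in three ways:
\begin{gather*}
y_1=-y_2-s\omega y_3+sy_0,\qquad y_2=-y_1-s\omega y_3+sy_0,\\
y_3=-(sq)^{-1}(y_1+y_2)+(1-\omega/q)y_3+q^{-1}y_0 .
\end{gather*}
Thus $\tilde v=\tilde E\tilde v+Y_\nu^{-1}Vy_0$, where $Vf=(s\bPhi^*f,s\bPsi^*f,q^{-1}\bG^*f)$ and
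\[
\tilde E=\begin{pmatrix}
0&-\bPhi^*\bPsi&-s\bPhi^*\omega\bG\\
-\bPsi^*\bPhi&0&-s\bPsi^*\omega\bG\\
-(sq)^{-1}\bG^*\bPhi&-(sq)^{-1}\bG^*\bPsi&\bG^*(1-\omega/q)\bG
\end{pmatrix}.
\]
Let $E_\nu$ be the restriction of $\tilde E$ to $\cI_\nu\times\cI_\nu$.

\emph{Norm and columns.} Every block has norm at most $2/q$, so $\|\tilde E\|\le6/q$. Also $\|V\|\le2/q$. Recall that $s^2q^2\le q\le1$. A wavelet or shearlet column has squared norm at most $1+(sq)^{-2}\le D^2$. By (M3), $\|\omega g_b\|_2^2\le\la\omega g_b,g_b\ra\le2q$ for large $j$. A Gabor column therefore has squared norm at most $4s^2q+1+2/q\le7/q\le D^2$.

\emph{Entries.} The tiles occurring in $\cI_\nu$ have $|Q|\asymp2^{4j}$, $2^{3j}$ and $1$ in the three frames. Off the diagonal blocks we use
\[
\int|\varphi_a||\varphi_b|\le\|\varphi_a\|_{L^1}\|\varphi_b\|_\infty\le C(|Q_b|/|Q_a|)^{1/2},
\]
with $Q_a$ the larger tile. On the last diagonal block we use (M3). All entries of $E_\nu$ are thus at most $Cq^{-1}2^{-\gamma j/2}\le L^{-\alpha}$ for large $j$. Those in the Gabor rows are at most $Cq^{-1}2^{-\gamma j}$.

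\emph{Remainder.} The convolution kernel of $\Pi$ has first absolute moment at most $C4^{-j}$, and $\omega$ is $C2^j$-Lipschitz. Young's inequality gives $\|[\omega,\Pi]\|\le C2^{-j}$ on $L^2$. Now expand
\[
Y_\nu^{-1}y_0=\sum_bc_b[\omega,\Pi]g_b,\qquad c_b=Y_\nu^{-1}\la\beta_\nu z_3,g_b\ra,\qquad\sum_b\la x_b-\nu\ra^8|c_b|\le1 .
\]
The coefficients with $|x_b-\nu|>2^j$ have total mass at most $2^{-8j}$. If $g_b$ has frequency $|n|_\infty>4^{j+1}$, then $\Pi g_b=0$, and Lemma \ref{l:sep} with $\varrho=1$ gives $\|\Pi(\omega g_b)\|_2\le C2^{-8j}$. So the terms with $b\notin\cI_\nu$ have total $L^2$ norm at most $C2^{-8j}$.

Furthermore $\|\tilde v\|_1\le1$. Every nonzero entry of $\tilde v$ outside $\cI_\nu$ has $|x_a-\nu|>2^j$, so these entries have $l_1$ norm at most $2^{-8j}$. Restricting the equation to $\cI_\nu$, we find
\[
v-E_\nu v=\sum_bc_br_b+r',\qquad r_b=\one_{\cI_\nu}V[\omega,\Pi]g_b,
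\]
where $b$ runs over the Gabor indices in $\cI_\nu$. Here $\|r_b\|_2\le Cq^{-1}2^{-j}$, and for large $j$
\[
\|r'\|_1\le|\cI_\nu|^{1/2}\,Cq^{-1}2^{-8j}\le2^{-j-1}.
\]
We may therefore take $\cR_\nu=\{2r_b\}_b\cup\{2^{-j}\mathbf e_a:a\in\cI_\nu\}$. The last assertion follows from the bound on the Gabor rows and $\|v-E_\nu v\|_\infty\le Cq^{-1}2^{-j}$.
\end{proof}

\begin{proposition}\label{p:tex}
If $c_0$ is small enough, then almost surely, for every $I_T$ satisfying \eqref{e:IT} and all large $j$,
\[
\|\one_{\Lambda_{3,j}}\bG^*z_3\|_1\le\tfrac1{12}\big(\|z\|_*+s4^j\|z_0\|_{L^1}\big)\qquad\text{for all }z .
\]
\end{proposition}

\begin{proof}
Let $\theta\in(0,1/2]$ be a constant, to be chosen below independently of $q$ and $s$. Then $\log(B/\theta)$ is at most a constant times $\log(2/q)$. If $c_0$ is small in terms of $\theta$ and $\gamma$, condition \eqref{e:p} therefore allows us to apply Theorem \ref{th:random} to $E_\nu$ and $\cR_\nu$. We apply it to each of the sets
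\[
\Omega_{\nu,m,u}=\{(m,n)\in\cI_\nu:\ n-u\in S_p\},\qquad|\nu|\le2^{j+1},\quad|m|\le2^j,\quad u\in\{-1,0,1\}^2 .
\]
For fixed $(\nu,m,u)$, the coordinates are selected independently. The probability that any of the conclusions fails is at most
\[
C2^{4j}\exp(-\theta^22^{7\gamma j/16}/16).
\]
By the Borel--Cantelli lemma, almost surely they all hold for all large $j$. This event does not involve $I_T$, $(d_n)$ or $z$.

Let $|m|\le2^j$ and $|m/2-\nu|\le2^j$, so that $|\nu|\le2^{j+1}$. By \eqref{e:IT} at the scales $j-1,j,j+1$, at most $36c_0q2^{\gamma j}$ elements of $I_j$ lie outside $S_p+\{-1,0,1\}^2$. We bound the corresponding entries individually by Lemma \ref{l:system}, and obtain
\[
\sum_{n\in I_j}|\la y_3^\nu,g_{m,n}\ra|\le(9\theta+Cc_0)Y_\nu\le10\theta Y_\nu
\]
for small $c_0$. By the definition of $Y_\nu$, the same sum is at most $\la m/2-\nu\ra^{-8}Y_\nu$ for all $m$ and $\nu$. When $|m/2-\nu|>2^j$ and $j$ is large, this is also below $10\theta Y_\nu$. So both bounds hold for all $\nu$ and all $|m|\le2^j$. Taking their geometric mean and summing over $m$ gives
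\[
\|\one_{\Lambda_{3,j}}\bG^*y_3^\nu\|_1\le C\sqrt\theta\,Y_\nu .
\]

For $n\in I_j$ and large $j$ we have $\Pi g_{m,n}=g_{m,n}$. Hence $\la z_3,g_{m,n}\ra=\sum_\nu\la y_3^\nu,g_{m,n}\ra$. Summing over $\nu$ and using \eqref{e:Y}, we get the assertion with $C\sqrt\theta$ in place of $1/12$. Now choose first $\theta$ and then $c_0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main} and Theorem \ref{th:noise}}

\begin{proof}
Choose $c_1\le1/2$ so that $Cc_1\le1/12$ in Proposition \ref{p:geom}. Add the estimates of Propositions \ref{p:geom} and \ref{p:tex}. Almost surely, for every $I_T$ satisfying \eqref{e:IT} and all large $j$, the clusters have joint concentration at most $(1/4,\,C_0s4^j/2)$, for a suitable $C_0$. All weights are at least $1/2$. Proposition \ref{p:rec} gives $\mathrm{err}_j\le8\delta_j$ for Algorithm \ref{al1}, and Theorem \ref{th:absnoise} gives $\mathrm{err}_j\le8\delta_j+8\lambda_j\|\eta_j\|_{L^1}$ for Algorithm \ref{al2}. By Lemma \ref{l:delta}, $\delta_j$ is negligible.
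\end{proof}

\subsection{Proof of Theorem \ref{th:converse}}

\begin{proof}
We begin with two observations on textures with $|d_n|\le1$. Let
\[
\mathcal B_j=\{n\in\Z^2:\ 2^{2j-3}+1\le|n|_\infty\le2^{2j-2}-1\}.
\]
Then $W_j=1$ on $\mathcal B_j+[-1,1]^2$. The function $\hat g$ vanishes at the nonzero lattice points, so $|\hat g(0)|=1$ and $|\hat\cT(n)|=|d_n|$ for $n\in I_T$. Since $\hat\cT$ is $C$-Lipschitz,
\begin{equation}\label{e:energy}
\|\cT_j\|_2^2\ge c\,|\{n\in I_T\cap\mathcal B_j:|d_n|=1\}| .
\end{equation}
Next, $\|\bG^*\cT_j\|_\infty\le C$. For any feasible triple $u$, minimality therefore gives
\[
|\la\cT_j^\star,\cT_j\ra|\le C\|\bG^*\cT_j^\star\|_1\le C\|u\|_* .
\]
By the Cauchy--Schwarz inequality, \eqref{e:fail} holds as soon as some feasible $u$ satisfies
\begin{equation}\label{e:crit}
C\|u\|_*\le\tfrac12\|\cT_j\|_2^2 .
\end{equation}

For (i) and (ii), mollification and (M4) provide a smooth $\Z^2$-periodic $\chi_j:\R^2\to[0,1]$ which equals $1$ on the known part and satisfies $\|\nabla^k\chi_j\|_\infty\le C_k2^{jk}$. We can arrange that the $2^{-j-1}$-neighbourhood of its support has measure at most $20q$ in $[0,1]^2$. Almost surely, for large $j$, the set $S_p$ has at least $cp2^{4j}$ points in $\mathcal B_j$ and at most $Cp2^{4j}$ points with $|n|_\infty\le4^j$. Fix such a set.

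(i) Let the $d_n$, $n\in S_p$, be independent random signs. Then $\cT_j$ is a signed sum of at most $Cp2^{4j}$ functions, each bounded by $C\la x\ra^{-3}$. Hence $\E|\cT_j(x)|\le C\sqrt p\,4^j\la x\ra^{-3}$ and $\E\|\chi_j\cT_j\|_{L^1}\le Cq\sqrt p\,4^j$. By Fatou's lemma, some choice of signs satisfies
\[
\|\chi_j\cT_j\|_{L^1}\le2Cq\sqrt p\,4^j\qquad\text{for infinitely many }j .
\]
We estimate the wavelet coefficients of $\chi_j\cT_j$ by Lemma \ref{l:decay}(i) at scales $i\le j+1$, and use Lemma \ref{l:sep} in addition at scales $i\ge j+2$. Since $\|\cT_j\|_{L^1}\le C2^{4j}$,
\[
\|\bPhi^*(\chi_j\cT_j)\|_1\le C4^j\|\chi_j\cT_j\|_{L^1}+C\sum_{i\ge j+2}4^i(4^i2^{-j})^{-7}2^{4j},
\]
and the last sum tends to zero. The triple $u=(\cP_j+\chi_j\cT_j,\wL_j,0)$ is feasible. By Lemma \ref{l:delta}, it has $\|u\|_*\le Csq\sqrt p\,2^{4j}$ for infinitely many $j$. By \eqref{e:energy}, $\|\cT_j\|_2^2\ge cp2^{4j}$. Thus \eqref{e:crit} holds if $C_1$ is large.

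(ii) Modulo $\Z^2$, the support of $\chi_j$ contains at most $20q2^{4j}$ points of the grid $4^{-j}\Z^2$. For large $C_1$ this is at most half of $|S_p\cap\mathcal B_j|$. Consider the coefficient vectors with $|d_n|\le1$ for which
\[
t_j(x)=\sum_{n\in S_p\cap\mathcal B_j}d_ne^{2\pi in\cdot x}
\]
vanishes at these grid points. Choose an extreme point of this compact convex set. The number of its entries with $|d_n|<1$ is at most the number of constraints, since otherwise it could be perturbed in two opposite directions. So at least half of its entries are unimodular.

Do this for every large $j$, and let $\cT$ be the resulting texture. Then $\cT_j=gt_j$, and \eqref{e:energy} gives $\|\cT_j\|_2^2\ge cp2^{4j}$.

The periodic function $\chi_jt_j$ vanishes on the whole grid. Its Fourier coefficients therefore sum to zero on every residue class modulo $4^j$. Each class has at most one element with $|n|_\infty<4^j/2$. Hence $\|\chi_jt_j\|_\infty$ is at most twice the $l_1$ norm of the coefficients with $|n|_\infty\ge4^j/2$. This is negligible, because $t_j$ has frequencies $|n|_\infty\le4^j/4$ and the Fourier coefficients of $\chi_j$ are bounded by $C_N(2^j/|n|)^N$. Thus $\|P_K\cT_j\|_{L^1}\le\|g\|_{L^1}\|\chi_jt_j\|_\infty$ is negligible. With the noise $\eta_j=-P_K\cT_j$, this texture produces the same data as the zero texture without noise.

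(iii) By Poisson summation, $\cT=\sum_{k\in\Z}g(x_1,k)\,\delta(x_2-k)$ is a finite measure. Its spectrum lies in $|\xi_1|\le1$, so for large $j$ only nine shearlet tiles meet the spectrum of $\cT_j$. Lemma \ref{l:decay}(i) gives $\|\bPsi^*\cT_j\|_1\le C2^{3j/2}$. The feasible triple $u=(\cP_j,\wL_j+\cT_j,0)$ thus has $\|u\|_*=O(2^{3j/2})$, whereas $\|\cT_j\|_2^2\ge c4^j$ by \eqref{e:energy}. So \eqref{e:crit} holds for large $j$.
\end{proof}

\section{Summary and conclusion}\label{s:end}

The wavelet--shearlet--Gabor program of \cite{Do} separates and inpaints its three components when the texture occupies a positive proportion of all frequencies and a positive proportion of the image is missing. The result holds for almost every frequency set and for all bounded coefficients, and the error decays faster than any power of $2^{-j}$. The unconstrained program is in addition stable under noise in $L^1$.

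The density that can be handled depends on the observed proportion $q$. For masks such as those of Example \ref{ex}(c), Theorems \ref{th:main} and \ref{th:converse} determine it up to a factor $\log(2/q)$:
\begin{enumerate}
\item With equal weights it is of order $q^2$. Beyond that density, the wavelets explain the visible part of the texture more cheaply than the Gabor frame does.
\item With the weight $s=q^{-1/2}$ it is of order $q$. Beyond that density, some textures are almost invisible on the known part.
\end{enumerate}
We have not determined whether the logarithmic factor is necessary. As in \cite{Do}, the curvilinear component is a straight segment, and curved singularities are not treated here.

\begin{thebibliography}{99}

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press, 2013.

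\bibitem{CR} E. J. Cand\`es and J. Romberg, \emph{Quantitative robust uncertainty principles and optimally sparse decompositions}, Found. Comput. Math. 6 (2006), 227--254.

\bibitem{Chen} Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, \emph{A linear sparsity guarantee on random supports for subsampled unitary matrices}, arXiv:2612.01557.

\bibitem{LKK} K. de Leeuw, J.-P. Kahane and Y. Katznelson, \emph{Sur les coefficients de Fourier des fonctions continues}, C. R. Acad. Sci. Paris S\'er. A 285 (1977), 1001--1003.

\bibitem{Do} V. T. Do, \emph{Multi-component separation, inpainting and denoising with recovery guarantees}, arXiv:2202.02806.

\bibitem{DLK} V. T. Do, R. Levie and G. Kutyniok, \emph{Analysis of simultaneous inpainting and geometric separation based on sparse decomposition}, Anal. Appl. 20 (2022), 303--352.

\bibitem{DK} D. L. Donoho and G. Kutyniok, \emph{Microlocal analysis of the geometric separation problem}, Comm. Pure Appl. Math. 66 (2013), 1--47.

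\bibitem{DMM} D. L. Donoho, A. Maleki and A. Montanari, \emph{Message-passing algorithms for compressed sensing}, Proc. Natl. Acad. Sci. USA 106 (2009), 18914--18919.

\bibitem{ESQD} M. Elad, J.-L. Starck, P. Querre and D. L. Donoho, \emph{Simultaneous cartoon and texture image inpainting using morphological component analysis (MCA)}, Appl. Comput. Harmon. Anal. 19 (2005), 340--358.

\bibitem{GK} M. Genzel and G. Kutyniok, \emph{Asymptotic analysis of inpainting via universal shearlet systems}, SIAM J. Imaging Sci. 7 (2014), 2301--2339.

\bibitem{GL} K. Guo and D. Labate, \emph{The construction of smooth Parseval frames of shearlets}, Math. Model. Nat. Phenom. 8 (2013), 82--105.

\bibitem{GLA} K. Guo, D. Labate and J. P. Rodriguez Ayllon, \emph{Image inpainting using sparse multiscale representations: image recovery performance guarantees}, Appl. Comput. Harmon. Anal. 49 (2020).

\bibitem{KKZ} E. J. King, G. Kutyniok and X. Zhuang, \emph{Analysis of inpainting via clustered sparsity and microlocal analysis}, J. Math. Imaging Vision 48 (2014), 205--234.

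\bibitem{K} G. Kutyniok, \emph{Clustered sparsity and separation of cartoon and texture}, SIAM J. Imaging Sci. 6 (2013), 848--874.

\bibitem{LV} Yu. Lyubarskii and R. Vershynin, \emph{Uncertainty principles and vector quantization}, IEEE Trans. Inform. Theory 56 (2010), 3491--3501.

\bibitem{Pi} G. Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, in Probability and Analysis, Lecture Notes in Math. 1206, Springer, 1986, 167--241.

\bibitem{Tr} J. A. Tropp, \emph{On the conditioning of random subdictionaries}, Appl. Comput. Harmon. Anal. 25 (2008), 1--24.

\bibitem{Proj} \emph{A projection criterion for Gaussian phase transitions in basis pursuit}, preprint, arXiv:2612.44452.

\end{thebibliography}

\end{document}
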